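\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\e}{\varepsilon}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Th}{Theorem}[section]

\begin{document}

\begin{center}
\textbf{A short proof of the large deviation bound for averaged parallel runs\\
of Stochastic Mirror Descent}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study convex stochastic optimization on a compact set when only stochastic
subgradients can be computed. A theorem of Dvurechensky, Gasnikov and Lagunovskaya
states that the average of $\lceil 2\ln\sigma^{-1}\rceil$ independent runs of
Stochastic Mirror Descent, each of length $O(\e^{-2})$, is $\e$-optimal with
probability at least $1-\sigma$, provided the subgradients are bounded, light-tailed
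or polynomially tailed. The original proof imports a large deviation bound for each
case. We prove all three cases at once, using one truncation, the inequality
$e^w\le 1+w+w^2$ for $w\le1$, and Markov's inequality. The proof also shows that, for
one admissible choice of the stepsize, a bounded second moment is enough.
\end{abstract}

\section{Introduction}

Let $Q$ be a convex compact subset of a finite-dimensional real space $E$, let $\xi$
be a random vector, and let $f(\cdot,\xi)$ be closed and convex for a.e.\ $\xi$. This
note concerns the problem
\begin{equation}
\label{eq:problem}
f_*=\min_{x\in Q}f(x),\qquad f(x):=\E_\xi[f(x,\xi)].
\end{equation}
Given $\e>0$ and $\sigma\in(0,1)$, a random point $\bar x\in Q$ is called an
$(\e,\sigma)$-solution of \eqref{eq:problem} if $\Prob\{f(\bar x)-f_*>\e\}\le\sigma$.

Dvurechensky, Gasnikov and Lagunovskaya \cite{DGL} obtain such a point, with no
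evaluation of $f$, by averaging $O(\ln\sigma^{-1})$ independent runs of Stochastic
Mirror Descent. Their theorem allows three kinds of stochastic subgradient: bounded,
light-tailed and polynomially tailed. The proof takes the three corresponding
single-run large deviation bounds from \cite{NJLS,GJN,G} and then compares the residual
of each run with a normal random variable. Most of the work lies in the quoted bounds.

Such bounds are usually proved by centering the stochastic subgradient and estimating
two sums separately: a martingale and a sum of squared norms. For light tails this is
done in \cite{NJLS}. For polynomial tails, the recent treatments \cite{EP,S} rely on
martingale Fuk--Nagaev inequalities. A single exponential supermartingale handles both
sums in \cite{L,vP}, but these papers require sub-Gaussian noise.

Our aim is a proof that covers all three cases and quotes no concentration inequality.
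We keep the right-hand side of the basic one-step inequality whole and uncentered, and
truncate it once, in the analysis only. The truncated part has an exponential moment
because the subgradient has a second moment. For the excess we need only the mean, which
averaging over the runs does not change. The tail assumptions serve only to bound this
mean, and each takes one line. The tools are classical: truncation before taking
exponential moments is the method of Fuk and Nagaev \cite{FN}, and the supermartingale
estimate is of the kind used by Freedman \cite{F}. Our contribution is this way of
applying them.

\section{Stochastic Mirror Descent}

In this section we recall the method and prove the estimate for a single run. Fix a norm
$\|\cdot\|$ on $E$, with conjugate norm $\|\cdot\|_*$. As in \cite{DGL}, the standing
assumption is that, for some $M>0$ and all $x\in Q$,
\begin{equation}
\label{eq:oracle}
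\E_\xi[\nabla_xf(x,\xi)]\in\partial f(x),\qquad \E_\xi[\zeta_x]\le1,
\qquad\text{where }\ \zeta_x:=\frac{\|\nabla_xf(x,\xi)\|_*^2}{M^2}.
\end{equation}
Let $d$ be a differentiable prox-function, $1$-strongly convex in $\|\cdot\|$, with
minimizer $x^0$ on $Q$. Its Bregman divergence satisfies
\[
V_z(x):=d(x)-d(z)-\langle\nabla d(z),x-z\rangle\ge\tfrac12\|x-z\|^2 .
\]
Fix a solution $x_*$ of \eqref{eq:problem} and numbers $0<R\le\bar R$ such
that\footnote{In \cite{DGL} the second bound is misprinted with $\bar R$ in place of
$\bar R^2$. The relation $R\le\bar R$ is implicit there, since $R$ is absorbed into
$\bar R$ in the number of iterations. If $R>\bar R$, replace $\bar R$ by $R$.}
\[
V_{x^0}(x_*)\le R^2,\qquad \max_{x\in Q}V_x(x_*)\le\bar R^2 .
\]
Given independent copies $\xi^0,\dots,\xi^{N-1}$ of $\xi$, Stochastic Mirror Descent
(SMD) \cite{NJLS} computes $g^k=\nabla_xf(x^k,\xi^k)$ and
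\begin{equation}
\label{eq:smd}
x^{k+1}=\arg\min_{x\in Q}\left\{h\langle g^k,x-x^k\rangle+V_{x^k}(x)\right\},\qquad
h=\frac RM\sqrt{\frac2N},
\end{equation}
and returns $\bar x^N=\frac1N\sum_{k=0}^{N-1}x^k$.

Write $v_k=V_{x^k}(x_*)$. The optimality condition in \eqref{eq:smd} gives
\begin{align*}
0&\le\langle hg^k+\nabla d(x^{k+1})-\nabla d(x^k),\,x_*-x^{k+1}\rangle\\
&=v_k-v_{k+1}+h\langle g^k,x_*-x^k\rangle
+\left[h\langle g^k,x^k-x^{k+1}\rangle-V_{x^k}(x^{k+1})\right].
\end{align*}
By strong convexity the square bracket is at most $h^2\|g^k\|_*^2/2$. This is the
standard one-step inequality
\begin{equation}
\label{eq:step}
v_{k+1}-v_k\le h\langle g^k,x_*-x^k\rangle+\frac{h^2}2\|g^k\|_*^2 .
\end{equation}

The next statement uses only \eqref{eq:oracle}. We write $u_+=\max\{u,0\}$.

\begin{Prop}
\label{prop}
There are functions $X$ and $Y\ge0$ of $\xi^0,\dots,\xi^{N-1}$ such that
\begin{equation}
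\label{eq:run}
\frac{\sqrt{2N}}{3M\bar R}\left(f(\bar x^N)-f_*\right)\le\frac13+X+Y,
\end{equation}
where $\E e^X\le e^{4/3}$ and $\E Y\le\tau_N:=\sup_{x\in Q}\E_\xi(\zeta_x-N)_+$.
\end{Prop}

\begin{proof}
Let $t_k$ be the right-hand side of \eqref{eq:step} divided by $3R\bar R$, and put
\[
w_k=\min\{t_k,1\},\qquad s_k=\frac{\|g^k\|_*}{M\sqrt N},\qquad
a_k=\frac{h\,(f(x^k)-f_*)}{3R\bar R}.
\]
We take $X=\sum_k(a_k+w_k)$ and $Y=\sum_k(s_k^2-1)_+$, with all sums over $0\le k<N$.
Conditionally on the past, each term of $Y$ has mean at most $\tau_N/N$, so
$\E Y\le\tau_N$.

Since $h\|g^k\|_*=\sqrt2Rs_k$, $\|x_*-x^k\|\le\sqrt2\bar R$ and $R\le\bar R$, we have
$|t_k|\le s_k$ if $s_k\le1$, and $-s_k\le t_k\le s_k^2$ otherwise; indeed
$-2s_k\le3t_k\le2s_k+s_k^2$. In both cases
\begin{equation}
\label{eq:trunc}
|w_k|\le s_k,\qquad t_k\le w_k+(s_k^2-1)_+ .
\end{equation}
Summing \eqref{eq:step} gives $\sum_kt_k\ge-v_0/(3R\bar R)\ge-1/3$. Hence, by convexity
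of $f$ and \eqref{eq:trunc}, the left-hand side of \eqref{eq:run} is at most
\[
\sum_ka_k=X-\sum_kw_k\le X+Y-\sum_kt_k\le X+Y+\frac13 .
\]

Finally, let $\E_k$ denote expectation given $\xi^0,\dots,\xi^{k-1}$, which determine
$a_k$. By \eqref{eq:oracle}, $\E_ks_k^2\le\frac1N$ and $\E_kt_k\le-a_k+\frac1{3N}$.
Since $e^w\le1+w+w^2$ for $w\le1$,
\[
\E_ke^{a_k+w_k}\le e^{a_k}\,\E_k\left[1+t_k+s_k^2\right]
\le e^{a_k}\left(1-a_k+\frac4{3N}\right)\le e^{4/(3N)} .
\]
Applying this for $k=N-1,\dots,0$ in turn gives $\E e^X\le e^{4/3}$.
\end{proof}

The three assumptions of \cite{DGL} are three ways to make $\tau_N$ small. Where that
paper requires ``$\ll N$'', we need only ``$\le N$''.

\begin{Cor}
\label{cor}
We have $\E Y\le\tau_N\le\sigma$ if one of the following holds for all $x\in Q$:
\begin{itemize}
\item[a)] $\zeta_x\le1$ a.s.;
\item[b)] $\E_\xi\exp(\zeta_x)\le e$, and $\ln\sigma^{-1}\le N$;
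\item[c)] $\Prob\{\zeta_x\ge t\}\le(1+t)^{-\alpha}$ for all $t\ge0$, with a fixed
$\alpha>2$, and $\sigma^{-1/(\alpha-1)}\le N$.
\end{itemize}
\end{Cor}

\begin{proof}
In case a), $\tau_N=0$. In case b), $u_+\le e^{u-1}$ gives $\tau_N\le e^{-N}\le\sigma$.
In case c), $\tau_N\le\int_N^\infty t^{-\alpha}\,dt\le N^{1-\alpha}\le\sigma$.%
\footnote{In \cite{DGL}, assumption c) is printed with $\|\cdot\|_2$ in place of
$\|\cdot\|_*$. That reading is covered too. If $\|\cdot\|_*\le\kappa\|\cdot\|_2$, the
same integral gives $\tau_N\le\kappa^{2\alpha}N^{1-\alpha}$, which affects only the
constant implied in $\sigma^{-1/(\alpha-1)}\ll N$.}
\end{proof}

\section{Parallelization and probability of large deviation}

We now pass from one run to $K$ runs. In \cite{DGL} this step rests on domination of the
residual by a normal random variable at every level. In cases b) and c) that is more
than the quoted single-run bounds provide, since they are stated for a limited range of
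$\sigma$. Proposition~\ref{prop} makes the comparison unnecessary.

\begin{Th}
\label{th}
Let $K\ge2\ln\sigma^{-1}$ and $N\ge128M^2\bar R^2/\e^2$ be integers, and let one of the
assumptions a), b), c) of Corollary~\ref{cor} hold. If
$\bar x^{N,1},\dots,\bar x^{N,K}$ are the outputs of independent runs of SMD
\eqref{eq:smd}, then $\bar x=\frac1K\sum_{i=1}^K\bar x^{N,i}$ is an
$(\e,\sigma)$-solution of \eqref{eq:problem}.
\end{Th}

\begin{proof}
Let $X_i,Y_i$ be given by Proposition~\ref{prop} for the $i$-th run. The coefficient on
the left of \eqref{eq:run} is at least $16/(3\e)$. So, by convexity of $f$, the event
$f(\bar x)-f_*>\e$ implies $\sum_i(X_i+Y_i)>5K$. By Markov's inequality and independence
of the $X_i$,
\begin{align*}
\Prob\{f(\bar x)-f_*>\e\}
&\le\Prob\Big\{\sum_{i=1}^KX_i>3K\Big\}+\Prob\Big\{\sum_{i=1}^KY_i>2K\Big\}\\
&\le e^{-3K}e^{4K/3}+\frac{K\sigma}{2K}\le\sigma ,
\end{align*}
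because $e^{-5K/3}\le e^{-K}e^{-K/2}\le\sigma/e$.
\end{proof}

Taking $K=\lceil2\ln\sigma^{-1}\rceil$ and $N=\lceil4CM^2\bar R^2/\e^2\rceil$ gives the
theorem of \cite{DGL}. The constant $C$ is unspecified there and depends on $\alpha$ in
case c). Here $C=32$ serves in all three cases.

The proof gives more when $R$ is comparable to $\bar R$, because boundedness of $Q$ then
does the truncation for us.

\begin{Cor}
\label{cor2}
If $\bar R/3\le R\le\bar R$, then Theorem~\ref{th} holds for every $\sigma\in(0,1)$
under \eqref{eq:oracle} alone, with none of a), b), c).
\end{Cor}

\begin{proof}
Since $0\le v_k\le\bar R^2\le3R\bar R$ for all $k$, the ratio
$(v_{k+1}-v_k)/(3R\bar R)$ is at most $1$ as well as at most $t_k$. It is therefore at
most $w_k$, and $\sum_kw_k\ge-1/3$. Thus \eqref{eq:run} holds with $Y=0$, and the proof
of Theorem~\ref{th} applies.
\end{proof}

Known ways to reach logarithmic dependence on $\sigma^{-1}$ under a second moment
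assumption include truncating the subgradients inside the algorithm \cite{N} and
comparing the runs by further oracle calls \cite{JST}. That projection limits the effect
of extreme updates is a familiar observation, see e.g.\ \cite{LLRW}, but we have not
seen Corollary~\ref{cor2} stated before.

The theorem of \cite{DGL} was meant to answer a question of Nesterov (see \cite{NV}):
can $\Theta(\ln\sigma^{-1})$ experts, each working for $\Theta(M^2\bar R^2/\e^2)$ days,
match the guarantee of one wise man who works $\Theta(\ln\sigma^{-1})$ times longer? The
choice $R=\bar R$ is always admissible and does not change $N$ or $K$. With this choice,
the experts reach an $(\e,\sigma)$-solution under exactly the assumption
\eqref{eq:oracle} that is used for convergence in expectation.

\end{document}
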